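# Slow Convergence and Separation Detection for Randomly Started 2-Means When the Dimension Is a Large Multiple of the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the batch k-means algorithm with two clusters, started from a random split of $n$ points in $d$ dimensions. We assume $\alpha_0\le d/n\le c\log n$, where $\alpha_0$, $c$ and $C$ denote absolute constants, and put $L=e^{d/n}+\log n$. For an equal mixture of two normals with identity covariance, the algorithm recovers the components exactly, with probability tending to one, when the separation is at least $L^C$. It does not when the separation is at most $L^c$. For fixed $d/n\ge\alpha_0$ a polylogarithmic separation is therefore enough, where the earlier guarantee for random starts needed $d^{1/4}$. The reason is that the algorithm converges slowly on noise. For a single standard normal, iteration $t$ moves at least a fraction $(t+e^{d/n})^{-C}$ of the points for all $t\le n^c$.

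*Key words:* Clustering, bimodality, Lloyd's algorithm, random initialization, killed random walk.

## 1. Introduction and notations

Palejev [12] tests one spherical normal against two by the between cluster sum of squares that the k-means method returns. To decide when the true components are found, he compares the true split with the best split of pure noise. That comparison concerns the global optimum. It leaves open how much separation the algorithm needs when it is started at random. We study this question for the batch algorithm of Lloyd [8], with many more dimensions than observations.

Lu and Zhou [9] show that the algorithm recovers the components from a sufficiently good start. For random starts their guarantee, the best we know of, needs a separation of order $d^{1/4}$. Ndaoud [11] attains the information limit for exact recovery, of order $\sqrt{\log n}$ in our range, with a modified iteration and a spectral start. Chaudhuri, Dasgupta and Vattani [4] analyze a variant that uses fresh samples, and Wu and Zhou [17] treat the EM algorithm when $n\gtrsim d\log^3d$. In the other direction, Lederman et al. [7] show that for high noise and $d\gtrsim n^3$ almost every split is a fixed point. They ask what happens at lower noise or dimension.

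We prove two results, both for a random initial split and $\alpha_0\le d/n\le c\log n$.

* For two equally likely spherical components, the logarithm of the separation needed for exact recovery is of order $d/n+\log\log n$ (Theorem 4.2).
* For one spherical normal, the algorithm runs for at least $n^c$ iterations, and the number of points it moves decays at most polynomially (Theorem 3.6). Unlike the worst-case examples in [14], this concerns typical data.

The first result rests on the second. A random start has correlation about $n^{-1/2}$ with the truth, and an iteration amplifies this correlation through the points that lie close to the separating hyperplane. The algorithm uses these points up, because a point that changes cluster pulls its new mean towards itself and ends far from the hyperplane. We show that the supply nevertheless lasts. Section 2 proves this for an idealized random walk, Section 3 compares the algorithm with that walk, and Section 4 follows the signal.

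We observe $X_i=y_i\mu+Z_i$, $i\le n$, with independent fair signs $y_i$ and $Z_i\sim N(0,I_d)$. The separation is $\theta=|\mu|$, and the null hypothesis is $\theta=0$. A split is a vector in $\{\pm1\}^n$. The start $\sigma_0$ is uniform and independent of the data. The split $\sigma_{t+1}$ assigns each point to the nearer of the two cluster means of $\sigma_t$. We write $\epsilon_t$ for the fraction of points moved by iteration $t$, that is, with $\sigma_t\ne\sigma_{t-1}$, and put $\epsilon_0=1$.

On $\mathbb R^n$ we use $\langle f,g\rangle=n^{-1}\sum f_ig_i$ and its norm $\|\cdot\|$. We write $\bar f=\langle f,1\rangle$ and $\Pi f=f-\bar f$, and $P_n$ denotes the fraction of indices with a given property. The Euclidean norm is $|\cdot|$, and $\varphi,\Phi$ are the standard normal density and distribution function. The letters $c,C$ denote positive absolute constants that may change from line to line. Standard inequalities for Gaussian matrices, Gaussian processes and VC classes are taken from [15].

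## 2. A killed random walk whose losses determine its steps

Let $\nu$ be a finite measure on $[0,\infty)$. Particles start from $\nu$ and take independent $N(0,v_s)$ steps, $s=1,\dots,N$. A particle is killed the first time it lands below zero. Let $f_s$ be the density of the particles that take step $s$, just after that step. The killed mass, the total overshoot and the remaining variance are

$$\kappa_s=\int_0^\infty f_s(-z)\,dz,\qquad o_s=\int_0^\infty zf_s(-z)\,dz,\qquad x_s=v_{s+1}+\dots+v_N .$$

**Lemma 2.1.** *We have*

$$\kappa_s\le Cf_s(0)\sqrt{v_s},\qquad \kappa_{s+1}\ge cf_s(0)\sqrt{\min(v_s,v_{s+1})},\qquad \frac{\kappa_s^2}{2f_s(0)}\le o_s\le C\kappa_s\sqrt{v_s}.$$

*At least a fixed fraction of $o_s$ comes from $z\le\sqrt{v_s}$.*

*Proof.* The density $f_s$ is a mixture of $N(y,v_s)$ densities with $y\ge0$, so $f_s(z)e^{z^2/2v_s}$ is nondecreasing. Hence $f_s(-z)\le f_s(0)e^{-z^2/2v_s}\le f_s(z)$ for $z\ge0$, which gives the first three inequalities. By the same monotonicity, the laws proportional to $f_s(-z)$ and $zf_s(-z)$ are stochastically smaller than those proportional to $e^{-z^2/2v_s}$ and $ze^{-z^2/2v_s}$. This gives the rest. □

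The next identity is the reflection principle with overshoot, as used in sequential analysis [13]. Put

$$p(S)=\int\Phi(-y/\sqrt S)\,\nu(dy),\qquad K_s(u)=1_{\{u<x_s\}}\int_0^\infty f_s(-z)\Big[2\Phi\Big(\frac z{\sqrt{x_s-u}}\Big)-1\Big]dz .$$

**Lemma 2.2.** *If $x_j<u<x_{j-1}$, then for some $A\in[0,\kappa_j]$*

$$2p(x_0-u)=\sum_{s<j}\big(\kappa_s+K_s(u)\big)+2A .$$

*Proof.* Embed the walk in a Brownian motion that continues after killing. Then $p(x_0-u)$ is the mass below zero at time $x_0-u$, which falls inside step $j$. The particles killed at step $s<j$ contribute $(\kappa_s+K_s(u))/2$. The others contribute at most $\kappa_j$, because $\Phi(-y/\sqrt v)$ increases with $v$ when $y\ge0$. □

We now let the mass lost in one step be the variance of the next. The losses then cannot die out quickly, whatever $\nu$ is.

**Lemma 2.3.** *There are $c_0,\omega_0>0$ with the following property. Let $\omega\le\omega_0$, let $\nu$ have mass at most $\omega^{-1000}$, and let $v_1,\dots,v_N\in[\omega,1]$ with $v_1,v_2\ge\omega^{0.01}$. If $|\kappa_s-v_{s+1}|\le\omega^3$ for $s<N$ and $\kappa_N\le2\omega$, then $N\ge\omega^{-c_0}$.*

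*Proof.* We may assume $N\le\omega^{-0.01}$. Put $v_{N+1}=\kappa_N$ and $R_s=v_{s+1}/v_s$.

*Step 1: consecutive variances.* Lemma 2.1 gives $R_{s+1}\ge c_1\min(1,\sqrt{R_s})$ for some $c_1\in(0,1)$. Once $R_s\ge c_1^4$, this remains true. Until then $R_{s+1}\ge R_s^{3/4}$, so the variances stay above $v_1R_1^4\ge\omega^{0.05}$. Since $v_{N+1}\le2\omega$, this initial phase ends. We discard it and restart from the surviving mass. We may thus assume

$$v_1\ge\omega^{0.05},\qquad v_{s+1}\ge cv_s\quad(1\le s\le N).$$

In particular $v_s\le Cx_s$ for $s<N$, and $v_N,v_{N+1}$ are of order $\omega$. Lemma 2.1 now gives $o_s\ge cv_s^{5/2}/v_{s+2}$ for $s<N$. By Young's inequality, $v_s^{3/2}\le Co_s+\frac12v_{s+2}^{3/2}$. Summing, for every $j$,

$$\sum_{s=j}^{N+1}v_s^{3/2}\le C\sum_{s=j}^{N-1}o_s+C\omega^{3/2}. \tag{1}$$

*Step 2: a smooth function.* Let $F(u)=2p(x_0-u)+u-x_1$. Since $\sum_{s<j}\kappa_s=x_1-x_j+O(N\omega^3)$, Lemma 2.2 becomes

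$$F(u)=\sum_{s<N}K_s(u)+O(v_{j+1}),\qquad x_j<u<x_{j-1}. \tag{2}$$

With $w=y/\sqrt S$ we have $|\partial_S^2\Phi(-w)|\le CS^{-2}(1+w^4)\Phi(-w)$. For $S\le x_0$ we have $p(S)\le\sum\kappa_s\le2N$. By the bound on the mass of $\nu$, the range $w>\log(1/\omega)$ is negligible. As $x_0\ge\omega^{0.05}$, we get $|F''|\le\omega^{-0.2}$ on $[0,\omega^{1/2}]$.

*Step 3: its slope at each scale.* For $s<N$ let

$$\tau_s=K_s'(0)=x_s^{-3/2}\int_0^\infty zf_s(-z)\varphi(z/\sqrt{x_s})\,dz .$$

By Lemma 2.1, $\tau_s$ is comparable to $o_sx_s^{-3/2}$, and $\tau_s\le C$. For $\omega^{0.9}\le\ell\le\omega^{0.7}$ define

$$\Psi(\ell)=\sum_{s<N}\tau_s\min\Big(\frac{x_s}\ell,\frac\ell{x_s}\Big),\qquad \mathcal Df=\ell^{-2}\Big(\int_\ell^{2\ell}f-\int_0^\ell f\Big).$$

We apply $\mathcal D$ to (2). The left side gives $F'(0)+O(\omega^{1/2})$. On the right side there are three kinds of terms.

* If $x_s\ge4\ell$, then $|K_s''|\le Co_sx_s^{-5/2}$ on $[0,2\ell]$, so $\mathcal DK_s=\tau_s(1+O(\ell/x_s))$.
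* If $x_s<4\ell$, then $K_s(u)\le o_s/\sqrt{x_s-u}$ gives $|\mathcal DK_s|\le C\tau_s(x_s/\ell)^2$.
* The remainder contributes at most $C\ell^{-2}\sum_{x_j<2\ell}v_jv_{j+1}$. These variances are $O(\ell)$, so by (1) this is at most $C\Psi(\ell)+C(\omega/\ell)^{3/2}$.

Therefore

$$\Big|F'(0)-\sum_{x_s\ge\ell}\tau_s\Big|\le C\Psi(\ell)+C\omega^{0.15}. \tag{3}$$

*Step 4: iteration over scales.* We use the hole-filling argument of Widman [16]. Let $\ell_i=2^i\omega^{0.8}$ for $|i|\le M=\lfloor0.1\log_2(1/\omega)\rfloor$, and let $\Sigma_m=\sum_{|i|\le m}\Psi(\ell_i)$. Summing geometric series,

$$\Sigma_m\le4\sum_{\ell_{-m}\le x_s<\ell_m}\tau_s+2\Psi(\ell_m)+2\Psi(\ell_{-m}).$$

We bound the sum by subtracting (3) at $\ell_m$ from (3) at $\ell_{-m}$. This gives $\Sigma_m\le C(\Sigma_m-\Sigma_{m-1})+C\omega^{0.15}$, that is,

$$\Sigma_{m-1}\le(1-1/C)\Sigma_m+\omega^{0.15}.$$

Since $\Sigma_M\le CN$, we conclude that $\Psi(\ell_0)\le CN\omega^c$.

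Finally, let $j$ be the first index with $x_j\le\ell_0$. Then $v_j+\dots+v_N>\ell_0$, so $\sum_{s\ge j}v_s^{3/2}\ge\ell_0^{3/2}N^{-1/2}$. By (1), $\Psi(\ell_0)\ge cN^{-1/2}$. The two bounds give $N^{3/2}\ge c\,\omega^{-c}$. □

## 3. The algorithm on noise

We fix $\gamma=\min(10^{-6},c_0/20)$ and then take $\alpha_0$ sufficiently large. Throughout, $d\ge\alpha_0n$. We allow a weak signal, for use in Section 4.

### 3.1. A representation of the iterations

Under the alternative, rotate $\mu$ to the first axis. Let $\xi\in\mathbb R^n$ be the first column of the data matrix, and let $Z$ consist of the other $d'=d-1$ columns. Under the null hypothesis put $\xi=0$ and $d'=d$, and let $Z$ be the whole matrix. Define

$$\beta=\sqrt{d'/n},\quad W=\beta^{-1}\Pi\big(ZZ^T/n-\beta^2I\big)\Pi,\quad Q_t=\langle\sigma_t,W\sigma_t\rangle,\quad m_t=\langle\Pi\xi,\sigma_t\rangle .$$

Outside an event of exponentially small probability, the singular values of $Z/\sqrt n$ lie within $1.1$ of $\beta$. We work on the resulting event $\|W\|\le3$.

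**Lemma 3.1.** *We have $\sigma_{t+1}=\operatorname{sign}h_t$, where*

$$h_t=W\sigma_t+\beta\sigma_t+b_t+r_t,\qquad b_t=\frac{\bar\sigma_tQ_t}{1-\bar\sigma_t^2},\qquad r_t=\frac{m_t}\beta(\xi+u_t). \tag{4}$$

*Here $|b_t|\le3$, and $u_t$ is a number with $|u_t|\le\frac12\|\Pi\xi\|_\infty+|\bar\xi|$. If $\|r_{t-1}\|_\infty\le1$, then $Q_t-Q_{t-1}\ge\beta\epsilon_t$.*

*Proof.* Let $w=n^{-1}\sum_i\sigma_t(i)(X_i-\bar X)$. The cluster means are $\bar X\pm w/(1\pm\bar\sigma_t)$. So point $i$ is assigned by the sign of

$$(X_i-\bar X)\cdot w+|w|^2\bar\sigma_t/(1-\bar\sigma_t^2).$$

Substituting $|w|^2=\beta Q_t+\beta^2(1-\bar\sigma_t^2)+m_t^2$ and dividing by $\beta$ gives (4), with $u_t=m_t\bar\sigma_t/(1-\bar\sigma_t^2)-\bar\xi$. The bounds follow from $|Q_t|\le3(1-\bar\sigma_t^2)$ and $|m_t|\le\|\Pi\xi\|_\infty(1-|\bar\sigma_t|)$.

With $D=\sigma_t-\sigma_{t-1}$ we have

$$Q_t-Q_{t-1}=2\langle|h_{t-1}|,|D|\rangle+4\beta\epsilon_t-2\langle b_{t-1}+r_{t-1},D\rangle+\langle D,WD\rangle . \tag{5}$$

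This is at least $(4\beta-28)\epsilon_t\ge\beta\epsilon_t$. □

Fix an integer $T$ with $e^{\beta^2}\le T\le n^{\gamma/10^4}$, and put

$$\delta=T^{-100/\gamma},\qquad \Lambda=\sqrt{\log(1/\delta)},\qquad \zeta=T^2\sqrt{(\log n)/n}\le\delta^{10}.$$

Since $\alpha_0$ is large, $\delta$ is as small as we wish. We absorb constants and factors $T$ and $\Lambda$ into small changes of its exponent.

Let $U_t$ be the span of $1,\sigma_0,\dots,\sigma_t$, with $U_{-1}$ the constants. Let $q_t$ be the normalized component of $\sigma_t$ orthogonal to $U_{t-1}$, or zero if that component vanishes. Write $\hat f=(\langle f,q_j\rangle)_{j\le T}$. The next lemma uses the Gaussian conditioning technique of Bolthausen [3].

**Lemma 3.2.** *There are vectors $g_0,\dots,g_T$ with independent $N(0,1)$ entries, independent of $(\sigma_0,\xi)$, such that for $t\le T$*

$$W\sigma_t=\eta_t+k_t,\qquad \eta_t=\sum_{j\le t}a_{tj}g_j,\qquad k_t\in U_t .$$

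*Write $a_t=(a_{t0},\dots,a_{tt},0,\dots,0)$. With probability $1-O(1/n)$, we have $\|k_0\|\le\zeta$ and $a_{tt}=(1+O(\zeta))\operatorname{dist}(\sigma_t,U_{t-1})$ for all $t$. On the same event, whenever $D=\sigma_t-\sigma_s$ has $P_n(D\ne0)\le x\le1$,*

$$\Big(\sum_j\langle D,g_j\rangle^2\Big)^{1/2}+|a_t-a_s-\hat D|+\|k_t-k_s\|\le Cx\sqrt{\log(e/x)}+\zeta. \tag{6}$$

*Proof.* At stage $j$ reveal $Z^Tq_j$. Let $\pi_j\in\mathbb R^{d'}$ be its normalized component orthogonal to the earlier $\pi$'s, and reveal $\Pi Z\pi_j$. These data determine $W\sigma_j$ and hence $\sigma_{j+1}$. If $q_j=0$, draw $g_j$ independently and omit $j$ from the sums below.

The block of $Z$ orthogonal to the revealed directions remains standard Gaussian. Hence

$$\Pi Z\pi_j=\beta_jq_j+(I-\operatorname{proj}_{U_j})g_j .$$

Here $n\beta_j^2$ is conditionally $\chi^2$ with between $d'-T$ and $d'$ degrees of freedom. The vector $g_j$ is standard normal given the past, once its component in $U_j$ is drawn independently. Thus $\Pi Z\pi_j=\beta q_j+g_j+e_j$, where $e_j\in U_j$. With probability $1-O(1/n)$, all $\|e_j\|$ are at most $C\sqrt{(T+\log n)/n}$.

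The vector $Z^T\Pi\sigma_t$ lies in the span of $\pi_0,\dots,\pi_t$. Expanding it there gives the representation, with

$$a_{tj}=\langle\sigma_t,q_j\rangle+\beta^{-1}\langle\sigma_t,g_j+e_j\rangle,\qquad k_t=\sum_j\big(\langle\sigma_t,g_j+e_j\rangle q_j+a_{tj}e_j\big).$$

The terms with $j>t$ vanish, so both are linear in $\sigma_t$. The claims on $k_0$ and $a_{tt}$ follow directly, and (6) reduces to a bound on its first term.

There are at most $(2en/l)^l$ vectors $D\in\{0,\pm2\}^n$ with $l$ nonzero entries. By a union bound, with probability $1-O(1/n)$ the first term is at most $2n^{-1}\sqrt l\,\big(\sqrt{T+1}+C\sqrt{l\log(en/l)}\big)$ for all of them. □

We now fix the sample, and express each $k_t$ as a linear combination of $1,\sigma_0,\dots,\sigma_t$. By (4) and Lemma 3.2, the history of point $i$ is computed from its inputs $(\sigma_0(i),\xi_i,g_0(i),\dots,g_T(i))$ by a recursion whose coefficients do not depend on $i$. A *test point* is an independent copy of these inputs, run through the same recursion. We use the same letters for it, and write $P$ for its law. It is a finite-sample form of the single-spin process of [5].

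Call an event *simple* if it is computed by at most $20T$ gates, each the sign of an affine function of the inputs and the earlier gates. Such events form a class of VC dimension $O(T^2\log T)$ [1]. The inputs of the sample points are i.i.d., so with probability $1-O(1/n)$

$$|P_n(A)-P(A)|\le\zeta\quad\text{for all simple }A. \tag{7}$$

This bound is uniform, so the coefficients may depend on the sample. All events that we transfer between $P_n$ and $P$ are simple. From now on we assume (7) and the conclusions of Lemma 3.2.

### 3.2. Points near the separating hyperplane

In the rest of Section 3, either $\xi=0$, or the sample and the test point are conditioned on $|\xi_i-\theta y_i|\le\theta/100$. The inputs remain i.i.d. and symmetric. Put $\lambda_t=\theta|m_t|/\beta$. By (7), $\bar\xi=O(\theta\zeta)$, so Lemma 3.1 gives

$$\lambda_t/3\le|r_t|\le2\lambda_t,\qquad \operatorname{sign}r_t=\operatorname{sign}(m_t\xi). \tag{8}$$

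Call $t\le T$ *regular* if $\epsilon_s\ge\delta$ for $s\le t$ and $\lambda_s\le\delta^2$ for $s<t$. For regular $t$, Lemma 3.1 gives

$$\epsilon_1+\dots+\epsilon_t\le6/\beta,\qquad|\bar\sigma_t|\le13/\beta,\qquad P_n(\sigma_0=\d=\sigma_t=1)\ge\tfrac13 .$$

For $s<t$ and $x=\epsilon_{s+1}+\dots+\epsilon_t$, and for $2\le j\le t$, we also have

$$|b_t-b_s|\le C\sqrt{x/\beta},\qquad |b_j-b_{j-1}|\le C(\epsilon_{j-1}+\epsilon_j). \tag{9}$$

Indeed, $|b_t-b_s|\le Cx+C|Q_t-Q_s|/\beta$ and $|Q_t-Q_s|\le C\sqrt x$. At a point moved by iteration $j$ we have $|h_{j-1}|\le|h_{j-1}-h_{j-2}|$, and the norm of this difference is at most $C\beta\sqrt{\epsilon_{j-1}}$. So (5) gives $|Q_j-Q_{j-1}|\le C\beta(\epsilon_{j-1}+\epsilon_j)$.

**Lemma 3.3.** *Let $t$ be regular, and let $s,x$ be as above. Outside an event of $P$- and $P_n$-probability at most $Cx^{1.8}$, a point moved by iteration $l\in(s,t]$ satisfies $\sigma_l(h_j-r_j)\ge\beta$ for $l\le j\le t$. In particular it does not move twice in $(s,t]$. The fraction of sample points that move in $(s,t]$ is at least $x/2$.*

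*Proof.* We use the following maximal inequality [2, Theorem 10.2]. If $E|S_j-S_i|^a\le(u_{i+1}+\dots+u_j)^b$ for all $i<j$, with $b>1$, then $P(\max_j|S_j-S_0|\ge\frac12)\le C_{a,b}(\sum u_j)^b$.

By (6), it applies to $\eta$ under $P$ with $(a,b)=(4,2)$, and to $k$ under $P_n$ with $(a,b)=(2,1.8)$. With (7), both sequences therefore oscillate by at most 1 on $[s,t]$, outside an event of the stated size. A move at iteration $l$ adds $2\beta$ to the positive number $\sigma_lh_{l-1}$, through the term $\beta\sigma$ in (4). This proves the first claim.

Count the moves in $(s,t]$ other than each point's first. Split the interval into one iteration and two subintervals, each of total at most $x/2$. The count exceeds the sum of the counts for the subintervals by at most $Cx^{1.8}n$. By induction it is at most $C'x^{1.8}n\le xn/2$. □

Let $Y_j$ be the value of $h_j-r_j$ for the test point when we substitute $\sigma_0=\dots=\sigma_j=1$. It equals $\eta_j$ plus a constant.

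**Lemma 3.4.** *If $t$ is regular and $I\subset[-\sqrt{\epsilon_t},\sqrt{\epsilon_t}]$ is an interval, then*

$$P\big(Y_j\ge\sqrt{\epsilon_t}\text{ for all }j<t,\ Y_t\in I\big)\ge\delta^{\gamma/2}\sqrt{\epsilon_t}\,|I| . \tag{10}$$

*If also $t<T$ and $\lambda_t\le\delta^2$, then*

$$\epsilon_{t+1}\ge P_n(\sigma_0=\dots=\sigma_t=1,\ \sigma_{t+1}=-1)\ge\delta^\gamma\epsilon_t,\qquad a_{t+1,t+1}\ge\delta. \tag{11}$$

*Proof.* The case $t=0$ of (10) is immediate, because $\beta^2\le\gamma\Lambda^2/100$. For $j<t$ put $x_j=\epsilon_{j+1}+\dots+\epsilon_t$. At least a third of the sample has the all-plus history. By (6), the values of $k_t$ and $k_j-k_t$ on that history are therefore $O(1)$ and $O(x_j^{0.9})$.

Let $G$ be a centered Gaussian process on $\mathbb R^n$ with covariance $\langle\cdot,\cdot\rangle$, independent of $g_0$, with $G(q_l)=g_l$ whenever $l\ge1$ and $q_l\ne0$. Let $V_j$ equal $2\sigma_t$ on the sample points that move in $(j,t]$, and zero elsewhere. The successive differences of the $V_j$ have disjoint supports. So $-G(V_j)=\mathcal B(\|V_j\|^2)$ for a Brownian motion $\mathcal B$.

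By Lemma 3.3, $2x_j\le\|V_j\|^2\le4x_j$ and $\|V_j-(\sigma_t-\sigma_j)\|\le Cx_j^{0.9}$. The components of $\sigma_t-\sigma_j$ along $1$ and $q_0$ are $O(x_j)$. Hence (6) and (9) give

$$Y_j-Y_t=\mathcal B(\|V_j\|^2)+E_j+O\big((1+|g_0|)x_j^{0.9}+\sqrt{x_j/\beta}\,\big), \tag{12}$$

where $E_j=G\big(V_j-\sum_{l\ge1}(a_{tl}-a_{jl})q_l\big)$ satisfies $\operatorname{Var}E_j\le Cx_j^{1.8}$ and $\operatorname{Var}(E_j-E_l)\le C|x_j-x_l|$. Also $\eta_t=a_{t0}g_0+\eta'$, with $a_{t0}\in[\frac12,2]$ and $\operatorname{Var}\eta'\le C/\beta$. Dudley's bound on each dyadic range of $x_j$, followed by Gaussian concentration, shows that with probability at least $1-\delta^2$

$$|E_j|\le C\Lambda x_j^{3/4}\ \text{ for all }j,\qquad|\eta'|\le C\Lambda\beta^{-1/2}. \tag{13}$$

For a large constant $C$, let $\psi(u)=C\Lambda u^{3/4}+C\beta^{-1/2}\min(\sqrt u,u/\sqrt\delta)$. Consider the event

$$\mathcal B(u)\ge2\sqrt{\epsilon_t}+\psi(u)\quad\text{for }2\epsilon_t\le u\le24/\beta. \tag{14}$$

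Without $\psi$ its probability would be at least $c\sqrt{\epsilon_t}$. We have $J^2:=\int_0^{24/\beta}\psi'^2\le C\Lambda^2\beta^{-1/2}$, and $\int\psi'\,d\mathcal B$ exceeds $2\Lambda J$ with probability at most $\delta^2$. By the Cameron–Martin formula, (14) has probability at least $c\sqrt{\epsilon_t}\,e^{-J^2/2-2\Lambda J}$. For large $\alpha_0$, (13) and (14) thus hold together with probability at least $c\sqrt{\epsilon_t}\,\delta^{\gamma/4}$.

These events do not involve $g_0$. Given them, $Y_t\in I$ says that $g_0$ lies in an interval of length at least $|I|/2$. On this interval $|g_0|\le2(\beta+C+|\eta'|)\le\sqrt\gamma\,\Lambda/2$, so its probability is at least $c\,\delta^{\gamma/8}|I|$. By (12), all $Y_j$ with $j<t$ are then at least $\sqrt{\epsilon_t}$. This proves (10).

For (11), take $I=[-\sqrt{\epsilon_t},-\frac12\sqrt{\epsilon_t}]$ and $\sigma_0=1$, and use (7) and (8). Every vector in $U_t$ is constant on the all-plus class. There $\sigma_{t+1}$ takes each sign on at least $\delta^{1+\gamma}n$ points, so $\operatorname{dist}(\sigma_{t+1},U_t)^2\ge\delta^{1+\gamma}$. □

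### 3.3. Slow convergence

Inequality (11) excludes a sudden stop but allows geometric decay. Lemma 2.3 excludes that as well.

**Lemma 3.5.** *If $t<T$ is regular and $\lambda_t\le\delta^2$, then $t+1$ is regular.*

*Proof.* Suppose $\epsilon_{t+1}<\delta$. Let $s\le t$ be the last index with $\epsilon_s>\delta^{0.999}$. By (11),

$$2\le s\le t-2,\qquad \epsilon_{s+1},\epsilon_{s+2}\ge\delta^{0.999+2\gamma},\qquad \epsilon_{s-1},\epsilon_s\le\delta^{0.999-2\gamma}.$$

Let $p-1\le t$ be the last index with $\epsilon_{p-1}>\delta^{2/3}$, so that $p\le s-1$. The exceptional event of Lemma 3.3 for the interval $(p-1,t]$ has probability at most $\delta^{1.19}$. Put $M_j=\sigma_jh_j$, so that a point moves at iteration $j+1$ when $M_j<0$.

*Step 1: no class of histories concentrates at the hyperplane.* We claim that for $p\le j\le t$ and every event $H$ determined by $\sigma_0,\dots,\sigma_{j+1}$,

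$$P(H,\ 0\le M_j\le\delta^{0.45})\le\delta^{0.1}P(H)+\delta^{1.1}. \tag{15}$$

Among the sample points with $\sigma_0=1$, let $A_0$ be those that do not move up to time $t$. Let $A_1$ be those whose only move up to time $t$ is at iteration $p$. By (11), $P_n(A_1)\ge\delta^{2/3+\gamma}-\delta^{1.19}\ge\delta^{0.67}$. The vector

$$\chi=\frac{1_{A_0}}{2P_n(A_0)}-\frac{1_{A_1}}{2P_n(A_1)}$$

is orthogonal to $U_{p-1}$, has norm at most $\delta^{-0.335}$, and satisfies $\langle\chi,\sigma_l\rangle=1$ for $p\le l\le t$. Applying (6) to $\sigma_l-\sigma_{p-1}$ gives $\hat\chi\cdot a_l\ge\frac12$ for these $l$.

Condition on all inputs of the test point except $\mathcal N=\sum_l\hat\chi_lg_l/|\hat\chi|$. This fixes $\sigma_0,\dots,\sigma_p$. Say $\sigma_p=1$, the other case being symmetric. The event $\sigma_p=\dots=\sigma_{j+1}$ is then a half-line $\{\mathcal N\ge z\}$, on which $H$ either holds throughout or fails throughout. On this half-line, $M_j\le\delta^{0.45}$ forces $\mathcal N\le z+2\delta^{0.115}$.

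If $z\le2\Lambda$, this interval carries at most a fraction $C\Lambda\delta^{0.115}$ of the probability of the half-line. Otherwise the half-line has probability at most $\delta^2$. Points that move in $(p,j]$ have $M_j>1$ outside the exceptional event. This proves (15).

*Step 2: the Gaussian increments are almost independent.* For $s\le j\le t$, (6), (8) and (9) give

$$\|k_j-k_{j-1}\|\le\delta^{0.998},\quad |a_j-a_{j-1}|\le\delta^{0.499},\quad |b_j-b_{j-1}|+|r_j-r_{j-1}|\le\delta^{0.99}.$$

Let $\Omega$ be the union of the exceptional event and the event that one of these increments of $\eta$ or $k$ exceeds $\delta^{0.46}$ in absolute value. By Chebyshev's inequality, (7) and the Gaussian tail bound, $P(\Omega)\le\delta^{1.07}$.

Let $s<j\le t$ and $D=\sigma_j-\sigma_{j-1}$. Outside $\Omega$, a point moved by iteration $j$ was not moved by iteration $j-1$, so $0\le M_{j-2}\le3\delta^{0.46}$. Take $f\in U_{j-1}$ with $\|f\|=1$, and let $H=\{|f|>\delta^{-0.475}\}$. Then $P_n(H)\le\delta^{0.95}$, and (15) and (7) give $P_n(H,D\ne0)\le C\delta^{1.05}$. Hence

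$$|\langle f,D\rangle|\le2\delta^{-0.475}\epsilon_j+C\delta^{0.525}\le C\delta^{0.524}.$$

So $D$ is within $C\delta^{0.524}$ of $2\sqrt{\epsilon_j}\,q_j$. By (6), with probability at least $1-\delta^2$,

$$|\eta_j-\eta_{j-1}-2\sqrt{\epsilon_j}\,g_j|\le\delta^{0.52}.$$

Next apply (15) to $H=\{|k_j-k_{j-1}|>\delta^{0.52}\}$, which has probability at most $2\delta^{0.956}$. We obtain $P(H,\ 0\le M_{j-1}\le\delta^{0.45})\le3\delta^{1.056}$.

*Step 3: comparison with the killed walk.* On $\{M_s\ge0\}$ define

$$\tilde M_j=M_s+\sigma_s\sum_{l=s+1}^j2\sqrt{\epsilon_l}\,g_l .$$

The steps of this walk are independent of each other and of $M_s$. Let $\kappa_j$ be the probability that it is first negative at time $j$. By Step 2, the following hold outside an event of probability at most $\delta^{1.05}$.

* If $M_s<0$, the point does not move at iterations $s+2,\dots,t+1$.
* If $M_s>\frac12\delta^{0.45}$, both $M$ and $\tilde M$ stay positive up to time $t$.
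* Otherwise $|M_j-\tilde M_j|\le\delta^{0.519}$, up to and including the first time that $M_j<0$.

Consequently the first negative times can differ only if, for some $j$, the walk survives to time $j-1$ and $|\tilde M_j|\le\delta^{0.519}$.

The step has standard deviation $\varsigma\ge2\sqrt\delta$. From a position $y\le3\Lambda\varsigma$, the chance of landing in that interval is at most $C\Lambda\delta^{0.519}\varsigma^{-1}\Phi(-y/\varsigma)$. From a larger $y$ it is at most $\delta^2$. Thus for $s<j\le t$

$$|\kappa_j-\epsilon_{j+1}|\le2\delta^{1.05}+\delta^{0.018}\sum_l\kappa_l .$$

Summing gives $\sum_l\kappa_l\le2T\delta^{0.999}$, and therefore $|\kappa_j-\epsilon_{j+1}|\le\delta^{1.01}$.

Divide masses by $\delta^{0.999}$ and positions by $2\delta^{0.4995}$. The walk then satisfies the hypotheses of Lemma 2.3, with $\omega=\delta^{0.001}$ and $v_i=\epsilon_{s+i}/\delta^{0.999}$. It follows that $\omega^{-c_0}\le t-s\le T=\omega^{-10\gamma}$, which contradicts the choice of $\gamma$. □

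**Theorem 3.6.** *There are absolute constants $\alpha_0,c,C$ with the following property. Let $\theta=0$, $n\to\infty$ and $\alpha_0\le d/n\le c\log n$. With probability tending to one, the randomly started algorithm satisfies*

$$\epsilon_t\ge(t+e^{d/n})^{-C}\qquad\text{for all }1\le t\le n^c .$$

*In particular it takes at least $n^c$ iterations.*

*Proof.* All $\lambda_t$ vanish. By Lemma 3.5 and induction, every $t\le T$ is regular with probability $1-O(1/n)$. Take $T=t+\lceil e^{d/n}\rceil$, and use a union bound over $t$. □

## 4. Separation detection

### 4.1. Growth of the signal

We keep the conditioning on $\xi$ from Section 3.2.

**Lemma 4.1.** *If $t<T$ is regular, then*

$$\lambda_{t+1}\ge\frac{\theta^2}\beta\Big(\delta^2\min(\lambda_t,1)-\frac C\delta\sum_{s<t}\lambda_s-C\zeta\Big).$$

*Proof.* Applying (7) to level sets gives $m_{t+1}=E[\xi\sigma_{t+1}]+O(\theta\zeta)$. Run two test points with the same $\sigma_0$ and $g$, one with input $|\xi|$ and the other with $-|\xi|$. By symmetry,

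$$E[\xi\sigma_{t+1}]=\tfrac12E\big[\,|\xi|(\sigma^+_{t+1}-\sigma^-_{t+1})\big].$$

While their histories agree, their values of $h_s$ differ by at most $4\lambda_s$. The new input $g_s$ enters $h_s$ with coefficient $a_{ss}\ge\delta$. So the histories disagree by time $t$ with probability at most $C\delta^{-1}\sum_{s<t}\lambda_s$.

If they agree up to time $t$, then $\sigma^+_{t+1}-\sigma^-_{t+1}$ is $0$ or $2\operatorname{sign}m_t$. By (8), the second case occurs when $\sigma_0=1$ and the event in (10) holds with $I=[-w,w]$, where $w=\min(\lambda_t/4,\sqrt\delta)$. This has probability at least $\delta^{1.1}\min(\lambda_t,1)$. Since $|\xi|$ is within one percent of $\theta$, the lemma follows. □

### 4.2. The separation needed for exact recovery

**Theorem 4.2.** *There are absolute constants $\alpha_0,c,C$ with the following property. Let $n\to\infty$, $\alpha_0\le d/n\le c\log n$ and $L=e^{d/n}+\log n$. Start the algorithm from a uniformly random split.*

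*(a) If $\theta\ge L^C$, then with probability tending to one it stops at $y$ or $-y$ within $\log n$ iterations.*

*(b) If $\theta\le L^c$, then with probability tending to one it stops at neither.*

*Proof.* (a) Take $T=\lceil L\rceil$, and take $C$ so large that $\theta\ge\delta^{-10}$. The event on which we condition $\xi$ has probability tending to one. So does the event $|m_0|\ge\theta/(T\sqrt n)$, by the Berry–Esseen theorem. Since $\theta^2/\beta\ge\delta^{-19}$, it implies $\zeta\le\delta^{10}\min(\lambda_0,1)$.

Let $t^*$ be the first time with $\lambda_t>\delta^4$. We claim that every $t\le\min(t^*,T-1)$ is regular and satisfies

$$\lambda_{t+1}\ge\frac{\theta^2\delta^2}{2\beta}\min(\lambda_t,1)\ge\delta^{-16}\min(\lambda_t,1). \tag{16}$$

Regularity follows from Lemma 3.5. If (16) holds before time $t$, then $\sum_{s<t}\lambda_s\le2\delta^4\min(\lambda_t,1)$, and Lemma 4.1 gives (16) at time $t$. This proves the claim.

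Since $\lambda_0\ge n^{-1/2}$ and $\delta^{-1}\ge\log n$, we get $t^*=o(\log n)$. At $t=t^*$, (16) gives $|m_{t^*+1}|\ge\theta\delta^6/2\ge\beta$. Exchanging the cluster names if necessary, suppose that $m_{t^*+1}>0$.

Whenever $m_t\ge\beta$, (4) and (8) give

$$y_ih_t(i)\ge\theta/3-\beta-3-|(W\sigma_t)_i| .$$

As $y$ is independent of $Z$, the first stage in the proof of Lemma 3.2, with $y$ in place of $\sigma_0$, shows that $\|Wy\|_\infty\le C\sqrt{\log n}$ with probability tending to one. So point $i$ is misclassified by $\sigma_{t+1}$ only if $|(W(\sigma_t-y))_i|\ge\theta/4$. Hence

$$P_n(\sigma_{t+1}\ne y)\le576\,\theta^{-2}P_n(\sigma_t\ne y),$$

and in particular $m_{t+1}\ge\theta/2\ge\beta$. After $o(\log n)$ further iterations the split is $y$, and it stays there.

(b) First let $\theta\le\sqrt{\log n}$. Given the data and $\mu$, the labels are independent, and the Bayes rule errs on each with probability $\Phi(-\theta)$. Any procedure therefore returns $\pm y$ with probability at most $2(1-\Phi(-\theta))^n\to0$.

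Otherwise $e^{d/n}\ge\log n$ and $\sqrt{\log n}<\theta\le(2e^{d/n})^c$. We do not condition $\xi$ here, and we use only Section 3.1. With probability tending to one, $\|\xi\|_\infty\le3\theta$ and $|m_0|\le\theta n^{-0.4}$. With $z_t=P_n(\sigma_t\ne\sigma_0)$, this gives

$$\|r_t\|_\infty\le C\theta^2(z_t+n^{-0.4}).$$

Suppose that $\|r_s\|_\infty\le1$ for all $s<t$, and put $D=\sigma_t-\sigma_0$. By Lemmas 3.1 and 3.2,

$$\beta z_t\le Q_t-Q_0=2\langle W\sigma_0,D\rangle+\langle D,WD\rangle\le Cz_t\sqrt{\log(e/z_t)}+C\zeta .$$

Thus $z_t\le Ce^{-c_2d/n}+n^{-0.4}$ for an absolute constant $c_2>0$. If $c$ is small enough, this gives $\|r_t\|_\infty\le1$ and closes the induction. So $\sup_tz_t\to0$, whereas $\sigma_0$ differs from both $y$ and $-y$ in about half of its entries. □

## 5. Concluding remarks

For fixed $d/n\ge\alpha_0$, Theorem 4.2 shows that the unmodified algorithm, from one random split, comes within a power of $\log n$ of the information limit for exact recovery. Our exponents are large, and we have not determined the true ones. A formal expansion of (2) suggests that $\epsilon_t$ is of order $t^{-2}$ and that a separation of order $\sqrt{\log n}$ suffices. We have proved neither. The slowing down resembles the marginal stability of glassy dynamics reviewed in [10].

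The assumption $d\ge\alpha_0n$ is used most heavily in Lemma 3.4, where the total motion must be small. We do not know whether the theorems hold for every fixed $d/n$. They also do not cover starts from sampled data points, or the single-transfer form of k-means in Hartigan [6], to which [12] refers. That form corrects for a point's pull on its own mean.
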